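\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eP}{\mathbb{P}}
\newcommand{\eE}{\mathbb{E}}
\newcommand{\OP}{O_{\eP}}
\newcommand{\oP}{o_{\eP}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{\bf A short proof of the change-point convergence rate for LASSO methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear regression with several change-points, fitted by least squares with a LASSO-type penalty on each segment. The main theorem of Ciuperca (2014) states that the errors of the estimated change-points are bounded in probability. We give a short proof whose only probabilistic tool is Kolmogorov's inequality. It covers every penalty exponent, errors with only two moments, and singular limiting designs. Two conditions on which the original argument relies tacitly are made explicit, and examples show that the theorem is false if either is omitted. The convergence rate and the oracle properties of the adaptive LASSO follow from the same key lemma.
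\end{abstract}

\section{Introduction}

In a regression with change-points, the sample splits into consecutive segments, each with its own coefficients, and the ends of the segments must be estimated. When only some regressors matter on each segment, it is natural to penalize the fit. The usual choices are the LASSO of \citet{Tib}, the LASSO-type penalties $\sum_k|\phi_k|^\gamma$ studied by \citet{KF}, and the adaptive LASSO of \citet{Zou}.

\citet{Ciu} studied these penalties in a model with $K$ change-points. The main result of that paper is its Theorem~1, on which the later theorems are built: the LASSO-type estimators of the change-points satisfy
\begin{equation}\label{goal}
\hat l_r-l_r^0=\OP(1),\qquad r=1,\dots,K.
\end{equation}
Its Theorem~5, whose proof is omitted, asserts the same for the adaptive LASSO, and its Theorem~6 deduces the oracle properties. We use the numbering of the arXiv version.

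Let us review the existing proofs. Without a penalty on the coefficients, results of the form \eqref{goal} are due to \citet{YA}, \citet{BP}, \citet{Lav} and \citet{LM}, among others. The classical scheme, recently presented by \citet{FF}, inserts extra breaks to bound the criterion from below and then compares the fits of neighboring segmentations. \citet{Ciu} extends this scheme to the penalized criterion. The proof uses four lemmas, two of which analyze the penalized estimator on a sample mixing two regimes, and it reduces the error in three stages: to about $n^{1/2}$, then below $n^{1/4}$, then to $\OP(1)$. The same stages are used for quantile regression in \citet{Ciu13}. \citet{CN} found an invalid inequality in the proof of one of the two mixed-sample lemmas, and repaired that lemma only for jumps of order $n^{-1/4}$.

Our proof of \eqref{goal} inserts no breaks, refits no segment and needs no convergence rate for the coefficients. It compares the minimizer with just two other parameter values.
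\begin{itemize}
\item The first is the true parameter. This comparison bounds the total squared prediction error by $\OP(n^{1/2})$. Consistency follows by looking at the first estimated change-point that comes much too late, or the last that comes much too early.
\item The second has the \emph{estimated} coefficients and the \emph{true} change-points. Every correctly assigned observation now cancels exactly, and the penalty changes only through its tuning parameter. What remains is a random walk with positive drift, and \eqref{goal} follows.
\end{itemize}

Several ingredients are known. The first comparison is the usual basic inequality of LASSO theory. Moving a break while the coefficients are held fixed is a device from threshold regression \citep{Chan,KQ}; it is also used by \citet{LSS} and underlies the plug-in estimator of \citet{Kaul}. Our Lemma~\ref{noise}(ii) is a form of the inequality of \citet{HR}, a standard tool for change-points \citep{BP,LM}. What we add is the short consistency argument, which allows singular designs, and the observation that these ingredients make any study of the penalized estimator on mixed samples unnecessary.

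One correction to the statement is unavoidable. Under its printed assumptions (H1)--(H3) alone, \eqref{goal} is false, even for one bounded regressor and Gaussian errors. The original proof also uses that the design reveals the jump close to each change-point, and that the tuning parameter varies slowly with the segment. We state these conditions as (H4) and (H5). All other assumptions of the main theorem are kept or weakened. We do not treat the limit laws of the LASSO-type estimators or the choice of $K$.

Section~2 gives the model and the assumptions. Section~3 states the main theorem and its two lemmas. Section~4 treats the adaptive LASSO. Section~5 contains the counterexamples. The proofs are in the Appendix.

\section{Model}

Intervals are sets of integers, and $|I|$ is the number of points of $I$. We observe
\[
Y_i=f_i+\varepsilon_i,\qquad f_i=X_i'\phi_r^0\quad\text{for } i\in I_r^0=(l_{r-1}^0,l_r^0],\quad r=1,\dots,K+1,
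\]
where $0=l_0^0<l_1^0<\dots<l_{K+1}^0=n$. The regressors $X_i\in\R^p$ are deterministic and may depend on $n$. The integers $p$ and $K\ge1$ are fixed and known. The vectors $\phi_r^0$ are fixed, satisfy $\phi_r^0\ne\phi_{r+1}^0$, and lie in a compact parameter set $\Gamma\subset\R^p$ of diameter $d$. Put $N_r=|I_r^0|$ and, for a set $I$ of indices,
\begin{align*}
G(I)&=\sum_{i\in I}X_iX_i', & U(I)&=\sum_{i\in I}\varepsilon_iX_i,\\
B_I(\phi)&=\sum_{i\in I}(X_i'\phi-f_i)^2, & \tau(I)&=\sum_{i\in I}(1+\|X_i\|^2).
\end{align*}
Thus $B_I(\phi)$ is the squared prediction error of $\phi$ on $I$. The quantity $\tau(I)\ge|I|$ measures the size of $I$, and is of order $|I|$ for bounded regressors.

The first three assumptions concern the spacing, the design and the errors.

\medskip
\noindent\textbf{(H1)} There are $c_0>0$ and $u\in(1/2,1]$ such that $N_r\ge c_0n^u$ for all $r$.

\smallskip
\noindent\textbf{(H2)} For each $r$, $N_r^{-1}G(I_r^0)$ converges to a matrix $C_r$, which may be singular.

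\smallskip
\noindent\textbf{(H3)} The $\varepsilon_i$ are i.i.d.\ and absolutely continuous, with mean $0$ and variance $\sigma^2<\infty$.

\medskip
These follow from the assumptions with the same names in \citet{Ciu}, where $u\ge3/4$ and $\max_i\|X_i\|^2=o(n)$ are also required. We impose (H1) and (H2) on the true segments only.

To state the two tacit conditions, fix $\rho\in(1/2,u)$ and let $m=\lfloor n^\rho\rfloor$, so that
\[
n^{1/2}=o(m),\qquad m=o(N_r).
\]
We always take $n$ so large that $N_r>2m$ for all $r$. A \emph{window} is an interval $(l_r^0,l_r^0+j]$ or $(l_r^0-j,l_r^0]$ with $1\le r\le K$ and $0\le j\le m$. It lies in one true segment $I_s^0$ and \emph{faces} another, $I_t^0$, across $l_r^0$; thus $\{s,t\}=\{r,r+1\}$. Let
\[
\Phi_r=\{\phi\in\Gamma:(\phi-\phi_r^0)'C_r(\phi-\phi_r^0)=0\}
\]
be the set of vectors that the limiting design of segment $r$ cannot distinguish from $\phi_r^0$. If $C_r$ is nonsingular, then $\Phi_r=\{\phi_r^0\}$.

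\medskip
\noindent\textbf{(H4)} There are $\kappa,c_1>0$ such that, for every window $W$ lying in $I_s^0$ and facing $I_t^0$,
\[
B_W(\phi)-B_W(\psi)\ge\kappa\,\tau(W)-c_1\qquad\text{for all }\phi\in\Phi_t,\ \psi\in\Phi_s.
\]

Each segment $I$ has a deterministic tuning parameter $\lambda_I\ge0$, which may depend on $n$. As in \citet{Ciu}, we suppose throughout that $\lambda_{I_r^0}=O(N_r^{1/2})$.

\medskip
\noindent\textbf{(H5)} There are $c_2>0$ and $a_n\to0$ such that $|\lambda_I-\lambda_{I_r^0}|\le c_2+a_n|I\triangle I_r^0|$ whenever the endpoints of $I$ are within $m$ of those of $I_r^0$.

\begin{remark}
For nonsingular $C_r$, (H4) says that the windows at $l_r^0$ satisfy
\[
\sum_{i\in W}(X_i'\delta_r)^2\ge\kappa\,\tau(W)-c_1,\qquad \delta_r=\phi_{r+1}^0-\phi_r^0.
\]
This holds if, for windows longer than some constant, $|W|^{-1}\sum_W(X_i'\delta_r)^2$ is bounded away from zero and $|W|^{-1}\sum_W\|X_i\|^2$ is bounded. These are the two estimates applied to the terms called $J_1$ and $J_2$ in Step~3 of the original proof. Its Steps~1 and~2 use such linear growth on longer windows.

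Assumption (H4) also admits singular limits. Suppose that all $C_r$ equal $C$, that $C\delta_r\ne0$, and that (H2) extends to windows, meaning that $|W|^{-1}G(W)\to C$ uniformly as $|W|\to\infty$. Then the left side of (H4) is $|W|(\delta_r'C\delta_r+o(1))$ and $\tau(W)=|W|(1+\tr C+o(1))$, so (H4) holds.
\end{remark}

\begin{remark}
An estimate of the form (H5) is applied to the term $I_{12}$ in Step~3 of the original proof. Assumption (H5) holds for $\lambda_I=|I|^\beta$ with $0\le\beta\le1/2$, the form used in the simulations of \citet{Ciu}, because $|x^\beta-N^\beta|\le N^{\beta-1}|x-N|$ for $x,N>0$.
\end{remark}

For a random variable $Z\ge0$, we write $\OP(Z)$ for $Z\cdot\OP(1)$. Relations containing $\OP$ or $\oP$ terms need only hold on events whose probability tends to one.

\section{LASSO-type estimators}

\subsection{Notations}

A parameter consists of coefficients $\theta_1=(\phi_1,\dots,\phi_{K+1})\in\Gamma^{K+1}$ and change-points $\theta_2=(l_1,\dots,l_K)$, with $0=l_0<l_1<\dots<l_{K+1}=n$. Its segments are $I_r=(l_{r-1},l_r]$. The true parameter is $(\theta_1^0,\theta_2^0)$. For $\gamma>0$, let
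\[
L(\theta_1,\theta_2)=\sum_{r=1}^{K+1}\sum_{i\in I_r}(Y_i-X_i'\phi_r)^2,\qquad
\pen(\theta_1,\theta_2)=\sum_{r=1}^{K+1}\lambda_{I_r}\sum_{k=1}^p|\phi_{r,k}|^\gamma .
\]
A LASSO-type estimator is any measurable minimizer of $L+\pen$. Here $\theta_2$ may range over any set of segmentations that contains $\theta_2^0$. The results therefore hold with or without a minimal length imposed on the candidate segments.

For any estimator $(\hat\theta_1,\hat\theta_2)$, denote its coefficients, change-points and segments by $\hat\phi_r$, $\hat l_r$ and $\hat I_r$. Put
\[
h_r=\hat\phi_r-\phi_r^0,\qquad
W_r=\bigl(\min(\hat l_r,l_r^0),\max(\hat l_r,l_r^0)\bigr],\qquad
D=\sum_{r=1}^K\tau(W_r).
\]
Note that $W_0=W_{K+1}=\emptyset$ and $D\ge\sum_r|\hat l_r-l_r^0|$.

\subsection{Asymptotic behavior}

The first lemma contains all the probability needed for the main theorem.

\begin{lemma}\label{noise}
Under (H1)--(H3):
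\begin{itemize}
\item[(i)] $\max_I\|U(I)\|=\OP(n^{1/2})$, where $I$ ranges over all subintervals of $(0,n]$;
\item[(ii)] for each $\epsilon>0$, $\max_W\{\|U(W)\|-\epsilon\,\tau(W)\}=\OP(1)$, where $W$ ranges over all windows.
\end{itemize}
\end{lemma}

The second lemma does not involve the penalty. It shows that if an estimator fits almost as well as the truth, then moving its change-points to their true positions improves the fit in proportion to $D$.

\begin{lemma}\label{key}
Under (H1)--(H4), let $(\hat\theta_1,\hat\theta_2)$ be any estimator such that
\begin{equation}\label{fit}
L(\hat\theta_1,\hat\theta_2)\le L(\theta_1^0,\theta_2^0)+\OP(n^{1/2}).
\end{equation}
Then:
\begin{itemize}
\item[(i)] $\eP[\max_r\tau(W_r)<m]\to1$, and $\dist(\hat\phi_r,\Phi_r)=\oP(1)$ for every $r$;
\item[(ii)] $L(\hat\theta_1,\hat\theta_2)-L(\hat\theta_1,\theta_2^0)\ge\kappa D/4-\OP(1)$.
\end{itemize}
\end{lemma}

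By (H5), the same move changes the penalty by at most $O(1)+o(1)D$. This gives the main theorem.

\begin{theorem}\label{main}
Under (H1)--(H5), for every $\gamma>0$, the LASSO-type estimator satisfies $D=\OP(1)$. In particular, $\hat l_r-l_r^0=\OP(1)$ for $r=1,\dots,K$.
\end{theorem}

\begin{remark}
The proof uses only that $\phi\mapsto\sum_k|\phi_k|^\gamma$ is nonnegative and bounded on $\Gamma$. The nonconvex case $\gamma<1$ thus needs no separate argument.
\end{remark}

\section{Adaptive LASSO}

\subsection{Notations}

Let $\tilde\phi_I=G(I)^{-1}\sum_{i\in I}X_iY_i$ be the least squares estimator on $I$. By (H3), its components are almost surely nonzero. If $G(I)$ is singular, set them all equal to $1$; this convention plays no role in the proofs. For $g\ge0$ and $\gamma>0$, let
\[
\pen^*(\theta_1,\theta_2)=\sum_{r=1}^{K+1}\lambda_{I_r}\sum_{k=1}^p|\tilde\phi_{I_r,k}|^{-g}\,|\phi_{r,k}|^\gamma .
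\]
In this section $(\hat\theta_1,\hat\theta_2)$ minimizes $L+\pen^*$. The adaptive LASSO is the case $\gamma=1$, $g>0$, while $g=0$ gives the estimator of Section~3.

Let $\cA_r=\{k:\phi_{r,k}^0\ne0\}$ and $\hat\cA_r=\{k:\hat\phi_{r,k}\ne0\}$. Let $\Omega_r$ be the submatrix of $C_r$ with rows and columns in $\cA_r$.

\subsection{Asymptotic behavior}

We now take the $C_r$ nonsingular. The adaptive part of \citet{Ciu} needs this as well, since it invokes the asymptotic normality of least squares and the oracle theorem of \citet{Zou}.

\begin{theorem}\label{adaptive}
Assume (H1)--(H5), with every $C_r$ nonsingular. For all $g\ge0$ and $\gamma>0$, we have $D=\OP(1)$ and $\hat\phi_r-\phi_r^0=\OP(N_r^{-1/2})$ for every $r$.
\end{theorem}

This gives the conclusions of Corollary~1 and Theorem~5 of \citet{Ciu}, the latter without the restriction $g<1/4$. The oracle properties then follow by the usual argument for a model without breaks \citep{Zou}. We state explicitly the two standard conditions that this argument needs on the segment: an interior true parameter and no dominant regressor.

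\begin{theorem}\label{oracle}
In the setting of Theorem~\ref{adaptive}, let $\gamma=1$ and $g>0$, and fix $r$. Suppose that $\phi_r^0$ is interior to $\Gamma$, that $\max_{i\in I_r^0}\|X_i\|^2=o(N_r)$, and that
\[
\lambda_{I_r^0}\to\infty,\qquad \lambda_{I_r^0}N_r^{-1/2}\to0,\qquad \lambda_{I_r^0}N_r^{(g-1)/2}\to\infty .
\]
Then $\eP[\hat\cA_r=\cA_r]\to1$, and $N_r^{1/2}(\hat\phi_r-\phi_r^0)_{\cA_r}$ converges in law to $\mathcal N(0,\sigma^2\Omega_r^{-1})$.
\end{theorem}

Since $D=\OP(1)$, the factor $N_r^{1/2}$ may be replaced by $|\hat I_r|^{1/2}$. Taking $\theta_2^0$ as the only candidate segmentation shows that the adaptive LASSO computed on the true segment also selects $\cA_r$ with probability tending to one.

\section{Counterexamples}

In the three examples, $K=1$, $\gamma=1$, $u=3/4$, $\Gamma=[1,4]^p$, and the errors are standard normal. The candidates are all segmentations whose segments have length at least $n^{3/4}$. The regressors are bounded. Their averaged Gram matrices are nonsingular and converge along every sequence of candidate segments, so the printed assumptions of \citet{Ciu} hold. The signs $(-1)^i$ only serve to make the regressor means tend to zero. We write $q=\lfloor n^{1/3}\rfloor$.

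\begin{example}[(H4) cannot be omitted]
Let $p=1$, $\phi_1^0=2$, $\phi_2^0=3$, $l_1^0=\lfloor n/2\rfloor$ and $\lambda_I=|I|^{1/2}$. Put $X_i=0$ if $|i-4^k|\le k$ for some $k\ge1$, and $X_i=(-1)^i$ otherwise. Only $O(\log^2n)$ regressors vanish, so $C_1=C_2=1$. Assumption (H5) holds.

Take $n=2\cdot4^k$ and fix any coefficients. On the range $|l_1-l_1^0|\le k$, the sum $L$ is constant, while the penalty $l_1^{1/2}\phi_1+(n-l_1)^{1/2}\phi_2$ is strictly concave in $l_1$. Hence every minimizer has $|\hat l_1-l_1^0|\ge k$, and \eqref{goal} fails.
\end{example}

\begin{example}[(H5) cannot be omitted]
Keep the same true parameter, take $n$ even, and let $X_i=(-1)^i$ for all $i$. Then (H4) holds. Let $\lambda_I=2|I|^{1/2}$ if $|I|$ is within $q$ of $n/2$, and $\lambda_I=|I|^{1/2}$ otherwise.

If $|\hat l_1-l_1^0|\le q$, move $\hat l_1$ to $l_1^0+q+1$ and keep the coefficients. The penalty decreases by $(1+o(1))(n/2)^{1/2}(\hat\phi_1+\hat\phi_2)$, which exceeds $n^{1/2}$ for large $n$. The sum $L$ increases by at most $\sum_{|i-l_1^0|\le q+1}(|\varepsilon_i|+3)^2=\OP(n^{1/3})$. Therefore $\eP[|\hat l_1-l_1^0|\le q]\to0$.
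\end{example}

\begin{example}[The sets $\Phi_r$ are needed in (H4)]
Let $p=2$, $n$ even, $\lambda_I=|I|^{1/2}$ and $X_i=(-1)^i(1,z_i)'$, where $z_i=1$ on $(n/2,n/2+q]$ and $z_i=i/n^2$ elsewhere. Then $C_1=C_2=\mathrm{diag}(1,0)$. Consider the two true parameters
\[
\phi_1^0=(2,2)',\ \phi_2^0=(3,2)',\ l_1^0=n/2
\qquad\text{and}\qquad
\phi_1^0=(2,3)',\ \phi_2^0=(3,3)',\ l_1^0=n/2+q.
\]
For both, $(X_i'\delta_1)^2=1$, so the inequality in (H4) holds at $\phi=\phi_t^0$, $\psi=\phi_s^0$. The two mean vectors $(f_i)$ are at squared distance at most $1/n$, so the total variation distance between the two Gaussian laws tends to zero. No estimator can therefore satisfy \eqref{goal} under both.
\end{example}

\section{Appendix}

\subsection{Proofs of lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{noise}]
Kolmogorov's inequality states that the partial sums $S_1,\dots,S_N$ of independent centered random vectors satisfy $\eP[\max_k\|S_k\|\ge x]\le\eE\|S_N\|^2/x^2$. Since $\eE\|U(I)\|^2\le\sigma^2\tau(I)$, every nested family $\mathcal F$ of intervals satisfies
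\begin{equation}\label{kolm}
\eP\bigl[\|U(I)\|\ge x\text{ for some }I\in\mathcal F\text{ with }\tau(I)\le y\bigr]\le\sigma^2y/x^2 .
\end{equation}

(i) By (H2), $\tau((0,n])=O(n)$. Apply \eqref{kolm} to the intervals $(0,k]$, and write $U((j,k])=U((0,k])-U((0,j])$.

(ii) The windows form $2K$ nested families. Let $x>0$ and suppose that $\|U(W)\|\ge\epsilon\tau(W)+x$. Choose the integer $j\ge0$ with $2^jx\le\epsilon\tau(W)+x<2^{j+1}x$. Then $\|U(W)\|\ge2^jx$ and $\tau(W)\le2^{j+1}x/\epsilon$. By \eqref{kolm}, such a window exists with probability at most
\[
2K\sum_{j\ge0}\frac{\sigma^2\,2^{j+1}x}{\epsilon\,4^jx^2}=\frac{8K\sigma^2}{\epsilon x}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{key}]
Factoring a difference of squares shows that $B_W$ is Lipschitz on $\Gamma$ with constant $2d\,\tau(W)$. Put $\eta=\kappa/(8d)$. By (H4), for a window $W$ lying in $I_s^0$ and facing $I_t^0$, and for $\phi,\psi\in\Gamma$,
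\begin{equation}\label{drift}
B_W(\phi)-B_W(\psi)\ge\frac\kappa2\,\tau(W)-c_1
\qquad\text{if }\dist(\phi,\Phi_t)\le\eta\text{ and }\dist(\psi,\Phi_s)\le\eta .
\end{equation}

(i) Let $Q=\sum_rB_{\hat I_r}(\hat\phi_r)$ be the total prediction error. Expanding the squares gives
\[
L(\hat\theta_1,\hat\theta_2)-L(\theta_1^0,\theta_2^0)=Q-2\sum_{r,s}(\hat\phi_r-\phi_s^0)'\,U(\hat I_r\cap I_s^0).
\]
The sets $\hat I_r\cap I_s^0$ are intervals and $\|\hat\phi_r-\phi_s^0\|\le d$. Hence \eqref{fit} and Lemma~\ref{noise}(i) give $Q=\OP(n^{1/2})=\oP(m)$. For the rest of the proof, take $n$ large and work on the event
\begin{equation}\label{event}
Q<\kappa m/2-c_1,
\end{equation}
whose probability tends to one.

We first claim that there is a deterministic sequence $\eta_n\to0$ such that, for every $r$,
\begin{equation}\label{cover}
\tau(I_r^0\setminus\hat I_r)\le2m\quad\Longrightarrow\quad\dist(\hat\phi_r,\Phi_r)\le\eta_n .
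\end{equation}
Indeed, the hypothesis gives
\[
h_r'G(I_r^0)h_r=B_{I_r^0}(\hat\phi_r)\le Q+2d^2m\le(\kappa/2+2d^2)\,m=o(N_r).
\]
By (H2) and $\|h_r\|\le d$, the quantity $h_r'C_rh_r$ is then bounded by a deterministic sequence tending to zero. The function $\phi\mapsto(\phi-\phi_r^0)'C_r(\phi-\phi_r^0)$ is continuous and nonnegative on the compact set $\Gamma$, with zero set $\Phi_r$. This proves \eqref{cover}. We may assume that $\eta_n\le\eta$.

Call an index $r$ \emph{late} if $\hat l_r>l_r^0$ and $\tau(W_r)\ge m$. Suppose that a late index exists, and let $r$ be the smallest. Since $r-1$ is not late, either $\hat l_{r-1}\le l_{r-1}^0$ or $\tau(W_{r-1})<m$. In both cases
\[
\tau(I_r^0\setminus\hat I_r)<m\qquad\text{and}\qquad W_r\subset\hat I_r .
\]
By \eqref{cover}, $\dist(\hat\phi_r,\Phi_r)\le\eta$. The window $W=W_r\cap(l_r^0,l_r^0+m]$ either equals $W_r$ or has $m$ points, so $\tau(W)\ge m$. It lies in $I_{r+1}^0$ and faces $I_r^0$. Applying \eqref{drift} with $\phi=\hat\phi_r$ and $\psi=\phi_{r+1}^0$ gives
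\[
Q\ge B_W(\hat\phi_r)\ge\kappa m/2-c_1,
\]
contrary to \eqref{event}. So no index is late. Reversing the order of the observations shows likewise that no index has $\hat l_r<l_r^0$ and $\tau(W_r)\ge m$.

Thus $\tau(W_r)<m$ for all $r$. The $W_r$ are therefore disjoint windows, and
\begin{equation}\label{symdiff}
\hat I_r\triangle I_r^0=W_{r-1}\cup W_r .
\end{equation}
Now \eqref{cover} applies to every $r$, which proves (i).

(ii) The parameters $(\hat\theta_1,\hat\theta_2)$ and $(\hat\theta_1,\theta_2^0)$ have the same fitted values outside the windows $W_r$. If $W_r$ lies in $I_s^0$ and faces $I_t^0$, the first uses $\hat\phi_t$ on $W_r$ and the second uses $\hat\phi_s$. The contribution of $W_r$ to the difference in (ii) is therefore
\begin{align*}
B_{W_r}(\hat\phi_t)-B_{W_r}(\hat\phi_s)-2(\hat\phi_t-\hat\phi_s)'U(W_r)
&\ge\frac\kappa2\,\tau(W_r)-c_1-2d\,\|U(W_r)\|\\
&\ge\frac\kappa4\,\tau(W_r)-\OP(1),
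\end{align*}
by \eqref{drift} and by Lemma~\ref{noise}(ii) with $\epsilon=\eta$. Summing over $r$ gives (ii).
\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
The penalty is nonnegative, and it is $O(n^{1/2})$ at the true parameter. Comparing the minimizer with $(\theta_1^0,\theta_2^0)$ thus gives \eqref{fit}, so Lemma~\ref{key} applies. Comparing it with $(\hat\theta_1,\theta_2^0)$ gives
\begin{align*}
\frac\kappa4D-\OP(1)&\le L(\hat\theta_1,\hat\theta_2)-L(\hat\theta_1,\theta_2^0)\\
&\le\sum_{r=1}^{K+1}(\lambda_{I_r^0}-\lambda_{\hat I_r})\sum_{k=1}^p|\hat\phi_{r,k}|^\gamma
\le O(1)\,(c_2+a_nD).
\end{align*}
The last step uses Lemma~\ref{key}(i), (H5), \eqref{symdiff} and the boundedness of $\Gamma$. Since $a_n\to0$, we obtain $D=\OP(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{adaptive}]
The function $F_r(x,y)=\sum_{k\in\cA_r}|x_k|^{-g}|y_k|^\gamma$ is bounded and Lipschitz near $(\phi_r^0,\phi_r^0)$. The terms of the penalty with $k\notin\cA_r$ are nonnegative and vanish at the true parameter, so
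\begin{equation}\label{active}
\pen^*(\theta_1^0,\theta_2^0)=\sum_r\lambda_{I_r^0}F_r(\tilde\phi_{I_r^0},\phi_r^0),\qquad
\pen^*(\hat\theta_1,\hat\theta_2)\ge\sum_r\lambda_{\hat I_r}F_r(\tilde\phi_{\hat I_r},\hat\phi_r).
\end{equation}
Since $\eE\|U(I_r^0)\|^2=O(N_r)$, we have $\tilde\phi_{I_r^0}-\phi_r^0=G(I_r^0)^{-1}U(I_r^0)=\OP(N_r^{-1/2})$. Hence $\pen^*(\theta_1^0,\theta_2^0)=\OP(n^{1/2})$, and Lemma~\ref{key} applies. In particular $h_r=\oP(1)$ and $D=\oP(N_r)$ for every $r$.

By \eqref{symdiff}, $\|G(\hat I_r)-G(I_r^0)\|\le D$ and $\|\sum_{i\in\hat I_r}X_i(f_i-X_i'\phi_r^0)\|\le dD$. By Lemma~\ref{noise}(ii) with $\epsilon=1$, also $\|U(\hat I_r)-U(I_r^0)\|\le D+\OP(1)$. Therefore
\begin{equation}\label{score}
N_r^{-1}G(\hat I_r)=C_r+\oP(1),\qquad
V_r:=\sum_{i\in\hat I_r}X_i(Y_i-X_i'\phi_r^0)=U(I_r^0)+\OP(1+D),
\end{equation}
and
\begin{equation}\label{pilot}
\tilde\phi_{\hat I_r}-\phi_r^0=G(\hat I_r)^{-1}V_r=\OP(N_r^{-1/2}+D/N_r)=\oP(1).
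\end{equation}
Put $R=(\sum_rN_r\|h_r\|^2)^{1/2}$. By minimality, \eqref{active}, \eqref{pilot}, (H5) and $\lambda_{I_r^0}=O(N_r^{1/2})$,
\begin{align*}
L(\hat\theta_1,\hat\theta_2)-L(\theta_1^0,\theta_2^0)
&\le\sum_r\Bigl\{\lambda_{I_r^0}\,\OP\bigl(N_r^{-1/2}+D/N_r+\|h_r\|\bigr)+\OP\bigl(|\lambda_{I_r^0}-\lambda_{\hat I_r}|\bigr)\Bigr\}\\
&\le\OP(1+R)+\oP(1)\,D .
\end{align*}
On the other hand, the $C_r$ are positive definite, so for some constant $b>0$,
\[
L(\hat\theta_1,\theta_2^0)-L(\theta_1^0,\theta_2^0)=\sum_r\bigl\{h_r'G(I_r^0)h_r-2h_r'U(I_r^0)\bigr\}\ge bR^2-\OP(R).
\]
Adding Lemma~\ref{key}(ii) to this and comparing with the upper bound yields
\[
(\kappa/4-\oP(1))\,D+bR^2\le\OP(1+R).
\]
It follows that $R=\OP(1)$, and then that $D=\OP(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{oracle}]
By Theorem~\ref{adaptive}, with probability tending to one, $\hat\phi_r$ is interior to $\Gamma$ and $\cA_r\subset\hat\cA_r$. For $k\in\hat\cA_r$, the derivative of the criterion with respect to $\phi_{r,k}$ then vanishes:
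\begin{equation}\label{kkt}
2N_r^{-1/2}\bigl(V_r-G(\hat I_r)h_r\bigr)_k=\mu_k\sgn(\hat\phi_{r,k}),\qquad
\mu_k=N_r^{-1/2}\lambda_{\hat I_r}|\tilde\phi_{\hat I_r,k}|^{-g}.
\end{equation}
The left side is $\OP(1)$, by \eqref{score} and Theorem~\ref{adaptive}. Since $D=\OP(1)$, (H5) gives $\lambda_{\hat I_r}/\lambda_{I_r^0}=1+\oP(1)$, and \eqref{pilot} gives $\tilde\phi_{\hat I_r}-\phi_r^0=\OP(N_r^{-1/2})$. Thus, in probability, $\mu_k\to\infty$ for $k\notin\cA_r$ and $\mu_k\to0$ for $k\in\cA_r$.

The first limit and \eqref{kkt} show that $\eP[\hat\cA_r=\cA_r]\to1$. On this event $h_r$ vanishes outside $\cA_r$. The second limit, \eqref{kkt} and \eqref{score} then give
\[
\Omega_r\,N_r^{1/2}(h_r)_{\cA_r}=N_r^{-1/2}U(I_r^0)_{\cA_r}+\oP(1).
\]
The errors are i.i.d.\ with finite variance and $\max_{i\in I_r^0}\|X_i\|^2=o(N_r)$, so Lindeberg's condition holds. The right side therefore converges in law to $\mathcal N(0,\sigma^2\Omega_r)$, and the result follows.
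\end{proof}

\end{document}
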